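\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[1]{\widehat{#1}}

\title[Approximate Hitting Sets for Affine Families of Polyhedra]
{Approximate Hitting Sets for Affine Families of Polyhedra in Arbitrary
Ambient Dimension, with Applications to Finite Adaptability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An affine family consists of polyhedra in $\RR^d$ whose constraints depend affinely on a parameter, which ranges over a $p$-dimensional polytope $\Omega$. Hitting such a family by $k$ points is known to take polynomial time when $k$, $p$ and $d$ are constant. We determine, nearly tightly, how many more points are needed to handle arbitrary $d$. Suppose that $k$ rational points of bit size $B$ hit the family. We find a hitting set of size $(p+1)k$ in time polynomial in the input size and $B$, times a function of $k$ and the number of facets of $\Omega$. If the number of facets is constant, we find one of size $O(k^p\log k)$ in time polynomial in $k$ as well. Unless $\mathsf{P}=\mathsf{NP}$, for no $p\ge2$ can the factor $p+1$ be lowered below $(p+1)/2$, or the exponent $p$ be lowered at all. The method extends to finite adaptability in robust optimization, with first-stage variables and left-hand-side uncertainty. For fixed $p$, it matches any rational $k$-plan solution with polynomially many plans, in time polynomial in the input and in the size of that solution.
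\end{abstract}

\maketitle

\section{Introduction}

This paper studies the problem of hitting a continuous family of convex polyhedra that has few parameters but lives in a space of large dimension. We first give two approximation algorithms whose guarantees do not depend on that dimension. We then show that both guarantees are close to optimal. Finally, we extend the method to two-stage robust optimization.

\subsection{Hitting affine families of polyhedra}

Let $\Omega\subset\RR^p$ be a $p$-dimensional polytope, given by the inequalities of its $v$ facets. Following Cardinal, Goaoc and Wajsbrot~\cite{CGW}, two affine maps $A\colon\Omega\to\RR^{m\times d}$ and $b\colon\Omega\to\RR^m$ define the \emph{affine family of polyhedra} $P(\Omega)$ with members
\[
P(\omega)=\{x\in\RR^d : A(\omega)x\le b(\omega)\},\qquad \omega\in\Omega .
\]
A \emph{hitting set} is a set that meets every member. For each point $x$, the set $\dual P(x)=\{\omega\in\Omega : x\in P(\omega)\}$ is a convex polytope, and a set of points is a hitting set exactly when these polytopes cover $\Omega$. All data are rational, and $L$ denotes their total bit size.

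It is shown in~\cite{CGW} that the existence of a hitting set of size $k$ can be decided in strongly polynomial time when $k$, $p$ and $d$ are all constant. The exponent grows with each of the three, and the authors ask whether the problem is fixed-parameter tractable in the dimensions. In the application that motivates the problem, $d$ is the number of decision variables of a linear program, and is rarely small. This leads to the following question.

\begin{quote}
\textit{If $k$ points hit an affine family with few parameters, how small a hitting set can be found efficiently when $d$ and $m$ are arbitrary?}
\end{quote}

\subsection{Context: finite adaptability}\label{s:context}

In the \emph{finite adaptability} model of Bertsimas and Caramanis~\cite{BC}, one fixes a first-stage decision $x_f\in\RR^\ell$ and $k$ \emph{plans} $x_s^1,\dots,x_s^k\in\RR^\delta$. When the uncertain parameter $\omega$ becomes known, the cheapest feasible plan is carried out. The \emph{value} of this solution is
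\begin{equation}\label{eq:fa}
\sup_{\omega\in\Omega}\ \min\bigl\{c_f^Tx_f+c_s(\omega)^Tx_s^i \ :\ i\in[k],\ A_f(\omega)x_f+A_s(\omega)x_s^i\le b(\omega)\bigr\},
\end{equation}
where $A_f,A_s,b,c_s$ are affine, $[k]=\{1,\dots,k\}$ and $\min\emptyset=+\infty$. One speaks of \emph{left-hand-side uncertainty} when the matrices are not constant.

Let $P_t(\omega)$ be the set of pairs $(x_f,x_s)$ that are feasible for $\omega$ and cost at most $t$. A solution of value at most $t$ is the same as a hitting set of $P_t(\Omega)$ whose points share their first $\ell$ coordinates~\cite[Section~2.2]{CGW}. For $\ell=0$ this is just the hitting set problem.

\subsection{Our results}

A \emph{$(k,B)$-hitting set} is a hitting set made of at most $k$ rational points, each of bit size at most $B$. Our algorithms compete with such sets. Solutions with real coordinates are treated, up to a tolerance, in Corollary~\ref{cor:real}. Constants hidden in $O_p(\cdot)$ depend only on $p$, and exponents written $O(1)$ are absolute.

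\medskip\noindent\emph{Algorithms.} Our main result places no restriction on $d$ or $m$.

\begin{theorem}\label{thm:main}
There are deterministic algorithms that, given $P(\Omega)$, $k$ and $B$, either correctly report that there is no $(k,B)$-hitting set, or return a hitting set
\begin{itemize}
\item[(i)] of size at most $(p+1)k$, in time $f(k,v)\,(L+B)^{O(1)}$ for a computable function $f$;
\item[(ii)] of size $O_p\bigl((k+v)^p\log(k+v)\bigr)$, in time $(k+v)^{O_p(1)}(L+B)^{O(1)}$.
\end{itemize}
\end{theorem}

\noindent The returned set hits every member of the family exactly. When $\Omega$ is a simplex or a box, (i) is a $(p+1)$-approximation that is fixed-parameter tractable in $k$ and $p$ alone. It thus answers an approximate version of the question of~\cite{CGW}, with $k$ in place of $d$ as a parameter.

\medskip\noindent\emph{Lower bounds.} The factor in (i) is optimal up to a factor of two, and the exponent of $k$ in (ii) is optimal.

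\begin{theorem}\label{thm:hard}
Fix $p\ge2$, and consider affine families of polytopes for which $\Omega$ is a cube in~$\RR^p$.
\begin{itemize}
\item[(i)] It is $\mathsf{NP}$-hard to distinguish the families hit by two points of $\{0,1\}^d$ from those that have no hitting set of size $p$.
\item[(ii)] Let $\zeta>0$. Unless $\mathsf{P}=\mathsf{NP}$, no algorithm running in time polynomial in $L+k$ returns a hitting set of size $O(k^{p-\zeta})$ whenever it is given $k$ and a family hit by $k$ points of $\{0,1\}^d$.
\end{itemize}
\end{theorem}

\noindent In particular, the exact problem is $\mathsf{NP}$-hard for $k=p=2$, so the exact algorithm of~\cite{CGW} cannot be made polynomial in $d$ unless $\mathsf P=\mathsf{NP}$.

\medskip\noindent\emph{Finite adaptability.} Theorem~\ref{thm:main} applies directly when $\ell=0$. For the general problem we obtain the following, where $L$ also counts the bits of $t$.

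\begin{theorem}\label{thm:fa}
Given an instance of finite adaptability and numbers $t$, $k$ and $B$, put $\rho=(\ell+1)(k+v)^p$. In deterministic time $\rho^{O_p(1)}(L+B)^{O(1)}$ one can either find a solution of value at most $t$ with $O_p((\rho\log\rho)^p)$ plans, or correctly report that no solution of value at most $t$ consists of $k$ rational pairs $(x_f,x_s^i)$ of bit size at most $B$.
\end{theorem}

\noindent The number of plans is independent of $\delta$, $m$ and $B$. Some dependence on $\ell$ is needed unless $\mathsf{FPT}=\mathsf{W}[1]$ (Proposition~\ref{prop:ell}).

\begin{corollary}\label{cor:real}
Let $t^*$ be the infimum of~\eqref{eq:fa} over all real $k$-plan solutions with coordinates in $[-2^B,2^B]$, and assume $t^*<\infty$. With the time and number of plans of Theorem~\ref{thm:fa}, one can find a solution such that, for every $\omega\in\Omega$, some plan violates each constraint by at most $2^{-B}$ and costs at most $t^*+2^{-B}$. If $\ell=0$, either pair of bounds of Theorem~\ref{thm:main} can be used instead.
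\end{corollary}

\noindent\emph{Method.} All three algorithms search in the parameter space. An unknown solution determines a small set of hyperplanes in $\RR^p$ such that any simplex they do not cross is served by one point (Section~\ref{s:hyper}). We maintain a measure on hyperplanes, and cover $\Omega$ by simplices that are rarely crossed according to it. Linear programming then produces either a solution, or a set of simplices of which many are crossed by the unknown hyperplanes (Section~\ref{s:algo}). In the second case we reweight the measure, and this can happen only a limited number of times (Section~\ref{s:search}).

\subsection{Background and related works}

\subsubsection{Complexity of finite adaptability}

The problem is $\mathsf{NP}$-hard for $k=2$ when all dimensions are part of the input~\cite{BC}. Poss, Kurtz, Goerigk and Henke~\cite{PKGH} classify many variants in that regime. Bertsimas and Caramanis also treat $k=2$ in small dimension, through near-optimal hyperplane partitions of~$\Omega$. This is compatible with Theorem~\ref{thm:hard}(i), which concerns exact feasibility and uses exponentially small numbers.

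Besides~\cite{CGW}, polynomial algorithms are known when only the objective is uncertain~\cite{SGW}. They are also known when only the right-hand side is uncertain, provided that $\Omega$ is a segment, or that $k\le3$ and $\Omega$ has boundedly many vertices~\cite{KMM}. For finite uncertainty sets, Kurtz~\cite{Ku} relates the number of plans to set cover and derives a greedy approximation.

In practice, one often accepts more plans and refines a partition of $\Omega$ iteratively~\cite{BD,PdH}, or optimizes over polyhedral partitions~\cite{RWH}. The rates proved in~\cite{RWH} compare such policies with the fully adjustable one. Our algorithms also partition $\Omega$ adaptively. To our knowledge, they are the first to match the best $k$ plans, with a number of plans independent of the precision, in polynomial time under left-hand-side uncertainty with arbitrarily many variables.

\subsubsection{Related notions in computational geometry}

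Iterative reweighting is a classical tool for linear programming~\cite{Cl95} and for hitting sets~\cite{BG}. Elbassioni~\cite{El} applies it to a continuous measure, and hits most ranges of an infinite range space with a guarantee that depends on its VC-dimension. For affine families the VC-dimension is not bounded in terms of $p$, so we reweight hyperplanes of $\RR^p$ instead of points of $\RR^d$. Goldberg and Marmolejo-Coss\'io~\cite{GM} approximately learn a hidden convex partition from queries that name the part containing a point. No such labels are available to us.

We also borrow the map behind the nerve theorem~\cite{Bj}, the construction of cuttings from $\eps$-nets~\cite{Cl87,HW}, the merge-and-reduce technique~\cite{BS,Ma}, sign-preserving Diophantine rounding as in Frank and Tardos~\cite{FT}, and the relaxations of Sherali and Adams~\cite{SA}.

\section{From hitting sets to hyperplanes}\label{s:hyper}

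The polytopes $\dual P(x)$ may have up to $m+v$ facets. We first show that a cover of $\Omega$ by such polytopes can be simplified independently of $m$. From now on we write
\[
K=(p+1)(k+v)^p\qquad\text{and}\qquad n=(p+1)K .
\]

\begin{lemma}\label{lem:simplices}
Let $C_1,\dots,C_k$ be convex polytopes with union $\Omega$. Then $\Omega$ is the union of at most $K$ simplices of dimension $p$, each contained in some $C_i$. Every vertex of these simplices is a vertex of an intersection of some of the $C_i$ and of the facets of $\Omega$.
\end{lemma}

\begin{proof}
Let $D_1,\dots,D_{k+v}$ list the $C_i$ and the facets of $\Omega$. Their nerve $\cN$ is the simplicial complex of the sets $I$ such that $D_I=\bigcap_{i\in I}D_i$ is nonempty. Choose a vertex $w_I$ of each such $D_I$. Let $\psi\colon|\cN|\to\Omega$ send the barycenter of $I$ to $w_I$, and be affine on each simplex of the barycentric subdivision. A chain $\{i\}\subset I_1\subset I_2\subset\cdots$ is mapped into $D_i$, by convexity. Therefore
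\begin{itemize}
\item[($*$)] the image of a face $I$ is a union of $|I|!$ possibly degenerate simplices, each contained in a set $D_i$ with $i\in I$.
\end{itemize}

Fix an interior point $o$ of $\Omega$. By compactness, a sufficiently fine triangulation of $\Omega$ has two properties: the sets $D_i$ that meet any one simplex have a common point, and every simplex has diameter less than the distance from $o$ to $\partial\Omega$. Label each vertex $u$ with an index $\lambda(u)$ such that $u\in D_{\lambda(u)}$, choosing a facet whenever $u\in\partial\Omega$. By the first property, $\lambda$ extends to a simplicial map $\Omega\to|\cN|$.

Let $y$ be a point of a boundary simplex. By ($*$), the point $\psi(\lambda(y))$ lies in a facet of $\Omega$ that contains a vertex of this simplex. By the second property, the segment from $y$ to $\psi(\lambda(y))$ is too close to that facet to contain $o$. Projecting these segments radially from $o$ shows that $\psi\circ\lambda\colon\partial\Omega\to\partial\Omega$ is homotopic to the identity.

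We now use chains modulo $2$. Let $z$ be the image under $\lambda$ of the sum of all $p$-simplices of the triangulation. Its boundary $\partial z$ is a sum of boundaries of $p$-faces of $\cN$, in a vector space of dimension at most $\binom{k+v}{p}$. Hence $\partial z=\partial z'$ for a chain $z'$ with at most $\binom{k+v}{p}$ faces. By the previous paragraph, $\psi$ maps $\partial z$ to the nonzero class of the reduced homology group $\widetilde H_{p-1}(\partial\Omega)$. For every interior point $y$, this class remains nonzero in $\Omega\setminus\{y\}$. Since it bounds the image of $z'$, that image contains $y$.

By ($*$), the interior of $\Omega$ is thus covered by at most $(p+1)!\binom{k+v}{p}\le K$ simplices. The nondegenerate ones cover a dense subset of $\Omega$, hence all of $\Omega$. None of them fits in a facet, so each lies in some $C_i$.
\end{proof}

We identify $h\in\RR^{p+1}$ with the affine function $h(\omega)=h_0+\sum_i h_i\omega_i$. We say that $h$ \emph{crosses} a simplex if it is positive at one vertex and negative at another.

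\begin{lemma}\label{lem:hidden}
Suppose that $\{x_1,\dots,x_k\}$ is a $(k,B)$-hitting set. There are at most $K$ simplices $S_j$ of dimension $p$, each contained in some $\dual P(x_i)$, and a set $H\subset\ZZ^{p+1}$ of size at most $n$, such that every $p$-simplex $\Delta\subseteq\Omega$ crossed by no member of $H$ lies in some $S_j$. The entries of the members of $H$ are at most $2^\beta$ in absolute value, where $\beta=(L+B)^{O(1)}$ depends only on $L$ and $B$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:simplices} to the polytopes $\dual P(x_i)$, and let $H$ consist of integral facet inequalities $h\ge0$ of the resulting simplices. Cramer's rule, applied first to the vertices and then to the facets, gives the bound on the entries. Take an interior point $y$ of $\Delta$ at which no member of $H$ vanishes, and a simplex $S_j$ containing $y$. The functions defining $S_j$ are positive at $y$ and do not cross $\Delta$, so they are nonnegative on $\Delta$.
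\end{proof}

We choose $\beta$ large enough that the facets of $\Omega$ also have integral inequalities with entries at most $2^\beta$ in absolute value.

\section{Searching for hidden hyperplanes}\label{s:search}

A \emph{cover} is a finite list of rational $p$-simplices with union $\Omega$. Consider the following game. In each round a \emph{searcher} proposes a cover $\cT$, and a \emph{tester} either stops the game or replies with a nonempty sublist $\cR\subseteq\cT$. Let $\gamma$ be the inverse of a positive integer. The reply is \emph{valid for} a set $H$ if at least $\gamma|\cR|$ simplices of $\cR$ are crossed by a member of $H$.

\begin{proposition}\label{prop:game}
Let $r=5n/\gamma$. There are a number $T=O_p(r\beta)$ and a deterministic searcher such that the replies of the first $T$ rounds cannot all be valid for the same set $H$ of at most $n$ vectors of $\ZZ^{p+1}\cap[-2^\beta,2^\beta]^{p+1}$. Whatever the replies, the searcher spends time $(r+v)^{O_p(1)}\beta^{O(1)}$ on these rounds, and its covers have $O_p((v+r\log r)^p)$ simplices, with vertices of bit size $O_p(\beta)$.
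\end{proposition}

We reweight the Lebesgue measure on the cube $G=[-2^{\beta+1},2^{\beta+1}]^{p+1}$. Two difficulties arise. A hidden hyperplane may cross a simplex so narrowly that almost no measure near it gains weight; we prevent this by rounding. Moreover, storing all past replies would cost time $\beta^{\Theta(p)}$; we prevent this by compressing them.

\subsection{Rounding a triangulation}

Given a rational point $u\in\RR^p$ and a rational $\eta\in(0,1)$, one can find in polynomial time $q\in\ZZ$ and $a\in\ZZ^p$ with $1\le q\le2^{p(p+1)/4}\eta^{-p}$ and $\|qu-a\|_\infty\le\eta$~\cite[Proposition~1.39]{LLL}. We use $\eta=2^{-\beta-3}/p$ and write $\bar u=(q,a)$ and $u^*=a/q$. For every $g\in G$,
\begin{equation}\label{eq:round}
\langle g,\bar u\rangle=q\,g(u^*)\qquad\text{and}\qquad|\langle g,\bar u\rangle-q\,g(u)|\le\tfrac14 .
\end{equation}
If $g$ is integral then so is $\langle g,\bar u\rangle$, and thus $g(u)\ge0$ implies $g(u^*)\ge0$. Applying this to the facet inequalities of $\Omega$ and their negatives, we see that $u^*$ lies in every face of $\Omega$ that contains $u$. In particular, if $u\in\Omega$ then $u^*\in\Omega$, and $\|\bar u\|_1\le\Lambda$ for a fixed number $\Lambda=2^{O_p(\beta)}$.

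For a simplex $\Delta\subseteq\Omega$ with rational vertices $u_0,\dots,u_p$, let $\Delta^*$ be the convex hull of $u_0^*,\dots,u_p^*$, and let
\[
X(\Delta)=\bigl\{g\in G : \langle g,\bar u_i\rangle\ge\tfrac12\text{ and }\langle g,\bar u_j\rangle\le-\tfrac12\text{ for some }i,j\bigr\}.
\]

\begin{lemma}\label{lem:round}
\textup{(a)} If $\cS$ is a rational triangulation of $\Omega$, the nondegenerate simplices $\Delta^*$ with $\Delta\in\cS$ form a cover.

\textup{(b)} Every $g\in X(\Delta)$ crosses $\Delta$.

\textup{(c)} If $h\in\ZZ^{p+1}\cap[-2^\beta,2^\beta]^{p+1}$ crosses $\Delta^*$, then $X(\Delta)$ contains the cube of side $1/\Lambda$ centered at $h$.
\end{lemma}

\begin{proof}
Extend $u\mapsto u^*$ affinely over each simplex of $\cS$. This map sends every face of $\Omega$ into itself, so it has degree one and is onto. The degenerate images are nowhere dense and can be discarded, which proves (a). Part (b) follows from~\eqref{eq:round}. In (c) we have $\langle h,\bar u_i\rangle\ge1$ and $\langle h,\bar u_j\rangle\le-1$ for some $i,j$, and these products vary by at most $1/2$ over the cube.
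\end{proof}

\subsection{Scores and cuttings}

Consider a finite weighted set together with a family of subsets called ranges. An \emph{$\eps$-net} meets every range of relative weight more than $\eps$. An \emph{$\eps$-approximation} is a multiset in which the proportion of each range is within $\eps$ of its relative weight. For $N$ elements and an explicit list of ranges of VC-dimension $O_p(1)$, an $\eps$-net of size $O_p(\eps^{-1}\log\eps^{-1})$ and an $\eps$-approximation of size $O_p(\eps^{-2}\log\eps^{-1})$ can be computed deterministically with $(N/\eps)^{O_p(1)}$ operations~\cite{Ma}. (Weights can be simulated by replicating elements.) In both uses below, a range is determined by at most $p+1$ faces of an arrangement of $O_p(N)$ hyperplanes in dimension at most $p+1$. So there are $N^{O_p(1)}$ ranges, they can be listed, and their VC-dimension is $O_p(1)$.

A \emph{score} is a function $\sigma=\sum_jc_j\mathbf 1_{X(\Delta_j)}$ on $G$, with positive rational coefficients. Its \emph{length} is the number of terms and its \emph{mass} is $\sum_jc_j$. A term is stored through the vectors $\bar u$ of its vertices. A score defines the measure $\nu_\sigma(Y)=\int_Y2^{\sigma(g)}\,dg$.

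\begin{lemma}\label{lem:score}
Let $\sigma$ be a score of length $N$ and mass $w$, and let $0<\eps\le1/2$. One can compute
\begin{itemize}
\item[(a)] a score $\sigma'$ of mass $w$ and length $O_p(\eps^{-2}\log\eps^{-1})$, with equal coefficients, such that $|\sigma-\sigma'|\le\eps w$ on $G$;
\item[(b)] a triangulation $\cS$ of $\Omega$ with $O_p((v+r\log r)^p)$ simplices, such that $\nu_\sigma(X(\Delta))\le\nu_\sigma(G)/r$ for every $p$-simplex $\Delta\in\cS$.
\end{itemize}
The time is $(N+r+v+1/\eps)^{O_p(1)}$ times a polynomial, of absolute degree, in $\beta$, $w$ and the bit size of the coefficients.
\end{lemma}

\begin{proof}
For (a), give the term $j$ weight $c_j$, and take an $\eps$-approximation for the ranges $\{j : g\in X(\Delta_j)\}$ with $g\in G$.

For (b), let $\nu'$ be the measure with density $2^{\lfloor\sigma\rfloor}$, so that $\nu'\le\nu_\sigma\le2\nu'$. This density is constant on the open cells of an arrangement of $2(p+1)N$ hyperplanes in $G$. Triangulate these cells. Share the $\nu'$-measure of each resulting simplex equally among its points with barycentric coordinates in $\frac1M\ZZ$, and let $Y$ be the weighted set so obtained. A grid of mesh $1/M$ estimates the volume of any convex subset of the standard simplex with error $O_p(1/M)$. So for a suitable $M=O_p(r)$, the relative weight in $Y$ of any convex set is within $1/(12r)$ of its relative $\nu'$-measure.

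The functions that do not cross a given simplex form a union of two convex sets. By inclusion--exclusion, the set of those that do cross it is estimated with error at most $1/(4r)$. Compute a $1/(4r)$-net $Y'\subseteq Y$ for these crossing sets. The hyperplanes $g=0$, for nonconstant $g\in Y'$, cut $\Omega$ into a polyhedral complex. Let $\cS$ be its barycentric subdivision. It has $O_p((v+|Y'|)^p)$ simplices, since this bounds the number of flags in an arrangement of $v+|Y'|$ hyperplanes in $\RR^p$.

No member of $Y'$ crosses a simplex $\Delta\in\cS$. The functions crossing $\Delta$ therefore have relative weight at most $1/(4r)$, relative $\nu'$-measure at most $1/(2r)$, and relative $\nu_\sigma$-measure at most $1/r$. They include $X(\Delta)$ by Lemma~\ref{lem:round}(b).

The number of arithmetic operations is $(N+r+v+1/\eps)^{O_p(1)}$. The numbers involved arise from determinants of order $O(p)$, from the powers $2^{\lfloor\sigma\rfloor}\le2^w$, and from sums and averages over the objects constructed. This gives the stated time.
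\end{proof}

\subsection{Proof of Proposition~\ref{prop:game}}

Let $T$ be the least power of two that exceeds $r\log_2(\vol(G)\Lambda^{p+1})$, and let $\eps=1/(r\log_2T)$. The searcher maintains a score $\sigma$, initially zero, as a sum of \emph{blocks}. Each block is a score whose mass is a power of two. A round has three steps.
\begin{enumerate}
\item Compute $\cS$ by Lemma~\ref{lem:score}(b), and propose the cover given by Lemma~\ref{lem:round}(a).
\item On receiving $\cR$, add the block $\mu=\frac1{|\cR|}\sum_{\Delta^*\in\cR}\mathbf 1_{X(\Delta)}$, of mass $1$.
\item While two blocks have equal mass, replace them by the single block obtained from their sum by Lemma~\ref{lem:score}(a).
\end{enumerate}
In $T$ rounds, step (3) creates $T/2^j$ blocks of mass $2^j$ for each $1\le j\le\log_2T$. Each creation changes $\sigma$ by at most $\eps2^j$ in the supremum norm. These changes add up to at most $\eps T\log_2T=T/r$.

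Since $0\le\mu\le1$, we have $2^\mu\le1+\mu$. By the choice of $\cS$, step (2) thus multiplies $\nu_\sigma(G)$ by at most $1+1/r\le2^{2/r}$. Including the effect of step (3), after $T$ rounds
\[
\nu_\sigma(G)\le\vol(G)\,2^{3T/r}.
\]

Suppose that all $T$ replies are valid for $H$. For $h\in H$, add up over the rounds the proportion of $\cR$ that $h$ crosses. For some $h$ this sum is at least $\gamma T/n=5T/r$. By Lemma~\ref{lem:round}(c), the blocks added in step (2) sum to at least $5T/r$ on the cube of side $1/\Lambda$ around $h$. The final score is at least $4T/r$ on that cube, so
\[
\nu_\sigma(G)\ge\Lambda^{-(p+1)}\,2^{4T/r}.
\]
The two bounds contradict the choice of $T$.

It remains to bound the time. Between rounds there are at most $1+\log_2T$ blocks, so $\sigma$ always has length $(r+v+\log T)^{O_p(1)}$, and its mass is at most $T$. Each coefficient is the mass of a block divided by its length, and each stored vector has norm at most $\Lambda$. So bit sizes do not build up over the rounds. A round takes time $(r+v+\log T)^{O_p(1)}(\beta T)^{O(1)}$, and the claim follows because $(\log T)^{O_p(1)}=O_p(T)$. \qed

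\section{Approximation algorithms}\label{s:algo}

Each algorithm plays the searcher of Proposition~\ref{prop:game} against a suitable tester. The tester stops only when it has found a solution of the required size. Moreover, if a solution with $k$ points of bit size at most $B$ exists, all its replies are valid for the set $H$ of Lemma~\ref{lem:hidden}. So if the tester replies $T$ times, we correctly report that no such solution exists.

Call a set of simplices \emph{hittable} if their union lies in $\dual P(x)$ for a single point $x$. As $\dual P(x)$ is convex, it suffices that $x\in P(u)$ for every vertex $u$ of these simplices (see also~\cite[Section~4.1]{CGW}). One linear program therefore decides whether a set is hittable, and finds $x$ if it is.

\subsection{Hitting sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
As $\gamma\to0$, the bound on $|\cT|$ in Proposition~\ref{prop:game} grows like $(\gamma^{-1}\log\gamma^{-1})^p$. We can thus choose $\gamma$, depending only on $k$, $v$ and $p$, so that every proposed cover satisfies $\gamma^{p+1}|\cT|<1$.

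The tester sets $\cR_0=\cT$. For $j=1,\dots,p+1$, it finds by exhaustive search $k$ hittable subsets of $\cR_{j-1}$, possibly empty, whose union is as large as possible. It lets $\cR_j$ consist of the remaining simplices. If $|\cR_j|>\gamma|\cR_{j-1}|$, it replies with $\cR_{j-1}$. This reply is valid: by Lemma~\ref{lem:hidden}, the simplices of $\cR_{j-1}$ not crossed by $H$ form a union of $k$ hittable sets, so at least $|\cR_j|$ simplices are crossed.

If the tester never replies, then $|\cR_{p+1}|\le\gamma^{p+1}|\cT|<1$. So $\cT$ is the union of $(p+1)k$ hittable sets, and the tester stops with the corresponding points. The number of linear programs it solves in a round depends only on $k$, $v$ and $p$, and we have $p<v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\gamma=1/2$, so that $|\cT|=(k+v)^{O_p(1)}$. A \emph{core} is the set of simplices of $\cT$ contained in some intersection of $p+1$ closed halfspaces. It is determined by the sets of vertices of $\cT$ that lie in these halfspaces. So there are $(k+v)^{O_p(1)}$ cores, and the tester can list them and find the hittable ones.

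Starting from $\cR=\cT$, the tester repeatedly picks a hittable core that contains at least $|\cR|/(2K)$ simplices of $\cR$, and removes these from $\cR$. If $\cR$ becomes empty, then at most $1+2K\ln|\cT|$ cores were picked, and the tester stops with their points. Otherwise it finds no such core at some step, and replies with $\cR$. The simplices $S_j$ of Lemma~\ref{lem:hidden} define at most $K$ hittable cores, which together contain less than half of $\cR$. Every other simplex of $\cR$ is crossed by $H$, so the reply is valid.
\end{proof}

\subsection{Application to finite adaptability}

\begin{proof}[Proof of Theorem~\ref{thm:fa}]
We use the family $P_t(\Omega)$ of Section~\ref{s:context} and $\gamma=1/(\ell+1)$, so that $r=O_p(\rho)$. For $\Delta\in\cT$, let $F_\Delta\subseteq\RR^\ell$ be the convex set of those $x_f$ for which some $x_s$ satisfies $\Delta\subseteq\dual{P_t}(x_f,x_s)$. Whether some of these sets have a common point is decided by a linear program, with one copy of $x_s$ per simplex.

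If all of them do, the tester stops with a solution that has $|\cT|=O_p((\rho\log\rho)^p)$ plans. Otherwise it deletes simplices one at a time to find an inclusion-minimal $\cR\subseteq\cT$ with $\bigcap_{\Delta\in\cR}F_\Delta=\emptyset$, and replies with $\cR$. By Helly's theorem, $|\cR|\le\ell+1$. By Lemma~\ref{lem:hidden}, the first-stage decision of the unknown solution lies in $F_\Delta$ for every $\Delta$ not crossed by $H$. So some simplex of $\cR$ is crossed, and the reply is valid.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Put $\eps=2^{-B}$ and add $\eps$ to every right-hand side. Take a real solution of the original instance, within the given bounds, of value at most $t^*+\eps/4$. Rounding it to $(L+B)^{O(1)}$ bits changes every constraint and cost by at most $\eps/4$, uniformly on $\Omega$. With this larger bound on the bit size, our algorithms therefore return a solution of the relaxed instance for every threshold $t\ge t^*+\eps/2$.

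We have $|t^*|\le2^{(L+B)^{O(1)}}$. Bisect on $t$, keeping a lower end below $t^*+\eps/2$ and an upper end at which a solution was returned. After $(L+B)^{O(1)}$ steps the ends differ by at most $\eps/2$, and the upper end is at most $t^*+\eps$.
\end{proof}

\section{Lower bounds}

\subsection{Two points versus $p+1$ points}

We view $\omega$ as a polynomial of degree $p$. A satisfying assignment of a formula encodes a real number, and two points hit the family according to the sign of the polynomial at that number. If the formula is unsatisfiable, every point must commit to a sign at $p$ different numbers, and one polynomial defeats any $p$ points.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Take a 3-CNF formula with variables $y_1,\dots,y_N$. For a partial assignment $\alpha$ of $|\alpha|$ variables, let $\chi_\alpha$ be its indicator function on $\{0,1\}^N$. Put $D=2p+2$. We consider linear forms $E$ on the polynomial functions of degree at most $D$ on $\{0,1\}^N$, and use their values on multilinear monomials as coordinates. Let $\cK$ be the cone of forms such that $E[\chi_\alpha]\ge0$ whenever $|\alpha|\le D$, with equality if $\alpha$ falsifies a clause. For $E\in\cK$,
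\begin{equation}\label{eq:pos}
E[f]\ge0\quad\text{if $f\ge0$ and $f$ depends on at most $D$ variables.}
\end{equation}

Let $M=4p+2$ and $\tau=\sum_iM^{-i}y_i$. For $\omega\in\Omega=[-2^p,2^p]^p$, let $\pi_\omega(Z)=Z^p+\omega_1Z^{p-1}+\dots+\omega_p$. Define $P(\omega)$ as the set of pairs $(E^+,E^-)\in\cK^2$ with $E^+[1]+E^-[1]=1$ and
\[
E^+[\chi_\alpha\,\pi_\omega(\tau)]\ge0\ge E^-[\chi_\alpha\,\pi_\omega(\tau)]\qquad\text{for all }|\alpha|\le p-1 .
\]
This is an affine family of size $N^{O(p)}$, and all coordinates lie in $[0,1]$ by~\eqref{eq:pos}. If $E$ is evaluation at a satisfying assignment, the two $0/1$ points $(E,0)$ and $(0,E)$ hit the family.

Assume now that the formula is unsatisfiable, and let $E\in\cK$ have $E[1]>0$. Say that $\alpha$ \emph{forces} the binary word $w=w_1\cdots w_j$ if $|\alpha|\le p-1$, $E[\chi_\alpha]>0$, and $E[\chi_\alpha|y_i-w_i|]=0$ for all $i\le j$. Put $\tau_w=\sum_{i\le j}M^{-i}w_i$ and $\theta_w=M^{-j}/(M-1)$. Two words are \emph{incomparable} if neither is a prefix of the other.

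\smallskip\noindent\emph{Claim 1. There are $p$ pairwise incomparable forced words.}

Let $|\alpha|\le p-2$ and $E[\chi_\alpha]>0$, and let $w$ be the longest word that $\alpha$ forces, of length $j\ge0$. Suppose that $j=N$. Then $w$ falsifies a clause; let $\kappa$ be its restriction to the variables of that clause. We have $\chi_\alpha\le\chi_\alpha\chi_\kappa+\sum_i\chi_\alpha|y_i-w_i|$, the sum being over those variables. By~\eqref{eq:pos} this gives $E[\chi_\alpha]\le0$, a contradiction.

So $j<N$, and by maximality both extensions of $\alpha$ to $y_{j+1}$ have positive value under $E$. By~\eqref{eq:pos} they force $w0$ and $w1$. Start from the empty assignment and perform this step $p-1$ times, each time keeping $w0$ and continuing from the extension that forces $w1$. The kept words and the last word $w1$ prove the claim.

\smallskip\noindent\emph{Claim 2. Suppose that $\alpha$ forces $w$, and that $\pi$ has degree $p$ and only real roots, all at distance at least $2p\theta_w$ from $\tau_w$. Then $E[\chi_\alpha\pi(\tau)]$ is nonzero and has the sign of $\pi(\tau_w)$.}

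Write $\tau=\tau_w+\sum_{i\le j}M^{-i}(y_i-w_i)+u$, where $u=\sum_{i>j}M^{-i}y_i$, and expand $\pi(\tau)$. A product that contains a factor $y_i-w_i$ with $i\le j$ is at most $|y_i-w_i|$ in absolute value, so it contributes nothing, by~\eqref{eq:pos}. Hence $E[\chi_\alpha\pi(\tau)]=E[\chi_\alpha\pi(\tau_w+u)]$. Applying~\eqref{eq:pos} to each monomial also gives $0\le E[\chi_\alpha u^l]\le\theta_w^lE[\chi_\alpha]$ for $l\le p$. If $\xi_1,\dots,\xi_p$ are the roots, then $\pi(\tau_w+u)=\pi(\tau_w)\prod_l\bigl(1+u/(\tau_w-\xi_l)\bigr)$. Therefore
\[
\left|\frac{E[\chi_\alpha\pi(\tau)]}{E[\chi_\alpha]\,\pi(\tau_w)}-1\right|\le\Bigl(1+\frac1{2p}\Bigr)^p-1<1,
\]
which proves the claim.

\smallskip Consider any $p$ points, each lying in some member of the family. For the $i$th point, choose a sign $s_i$ such that its component $E_i=E^{s_i}$ has $E_i[1]>0$. Claim 1 gives a list of $p$ words for each $E_i$. Select a longest word among all lists, and discard its list. In each other list at most one word is a prefix of the selected word; delete it. Repeating this selects pairwise incomparable words, one for each point.

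If two of these words $w,w'$ first differ at position $i$, then
\[
|\tau_w-\tau_{w'}|\ge M^{-i}-\frac{M^{-i}}{M-1}\ge4p\max(\theta_w,\theta_{w'}).
\]
Number the points so that the corresponding values are $\tau_1<\dots<\tau_p$; they lie in $[0,1/(M-1)]$. Build a monic polynomial $\pi$ of degree $p$ as follows. Put a root at $(\tau_i+\tau_{i+1})/2$ whenever $s_i\ne s_{i+1}$, a root at $1$ if $s_p$ is positive, and all remaining roots at $-1$. Then $\pi(\tau_i)$ has sign $-s_i$ for every $i$, and the distance condition of Claim 2 holds for every selected word. All roots lie in $[-1,1]$, so $\pi=\pi_\omega$ for some $\omega\in\Omega$. By Claim 2, each of the $p$ points violates a constraint of $P(\omega)$.
\end{proof}

\subsection{The exponent $p$}

Here $O(N)$ slabs cover all of a cube except for about $N^p$ small holes. We bend the grid of holes slightly, so that the holes of each diagonal layer are in convex position and can encode a graph coloring problem.

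\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Let $\Gamma$ be a graph with chromatic number $\chi$. After adding isolated vertices, which enlarges it by a constant factor, its vertex set is $[N]^{p-1}$. Put $M=pN$ and $Q=16pM^3$. The \emph{level} of $a\in[M]^p$ is $\sum_ja_j$. Two elements of $[M]^p$ \emph{conflict} if they have the same level and their first $p-1$ coordinates are adjacent vertices of $\Gamma$. The conflict graph of each level is $\chi$-colorable. For the $N$ levels $c$ with $(p-1)N<c\le pN$, it contains a copy of $\Gamma$.

Let $\varphi(i)=Qi+i^2$, let $z(a)=(\varphi(a_1),\dots,\varphi(a_p))$, and let $\Omega=[\varphi(1),\varphi(M)]^p$. The \emph{hole} $O_a$ is the set of $\omega$ with $\|\omega-z(a)\|_\infty<\frac1{8p}$. The fewer than $pM$ \emph{axis slabs}
\[
\varphi(i)+\tfrac1{8p}\le\omega_j\le\varphi(i+1)-\tfrac1{8p}\qquad(1\le i<M,\ j\in[p])
\]
cover $\Omega$ outside the holes, and contain no point $z(a)$. If $a$ has level $c$, the coordinates of $z(a)$ sum to $Qc+\|a\|_2^2$. So for $c\in[pM]$, the \emph{level slab} $W_c$ given by $Qc\le\sum_j\omega_j\le Qc+Q/2$ contains the holes of level $c$ and meets no other hole. For $a$ of level $c$, define
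\[
g_a(\omega)=\sum_j\omega_j-Qc-\frac2Q\langle a,\omega\rangle+\|a\|_2^2-\frac12 .
\]
If $a'$ also has level $c$, then $g_a(z(a'))=\|a-a'\|_2^2-\frac12-\frac2Q\sum_ja_j(a'_j)^2$, where the last term is at most $1/8$ in absolute value. The partial derivatives of $g_a$ lie in $[0,1]$. Hence $g_a(z(a))<0$, while $g_a>0$ on every other hole of level $c$.

The polytope $P(\omega)$ has a variable $u_S\in[0,1]$ for each slab $S$ of either kind, and a variable $x_a\in[0,1]$ for each $a$. Its constraints are
\begin{gather*}
\sum_Su_S\ge1,\qquad u_S\,g(\omega)\ge0\ \text{ for both inequalities $g\ge0$ defining $S$},\\
x_a\,g_a(\omega)\ge0,\qquad x_a+x_{a'}\ge u_{W_c}\ \text{ for conflicting $a,a'$ of level $c$}.
\end{gather*}
For each axis slab $S$, take the point with $u_S=1$ and all other coordinates zero. For each level $c$ and each class $I$ of a $\chi$-coloring of that level, take the point with $u_{W_c}=1$, with $x_a=1$ for all $a\notin I$ of level $c$, and with all other coordinates zero. The latter point lies in $P(\omega)$ whenever $\omega\in O_a$ with $a\in I$. So at most $2p^2N\chi$ points of $\{0,1\}^d$ hit the family.

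Conversely, let $a$ have level $c$. A point of $P(z(a))$ has $u_S=0$ for all $S\ne W_c$, hence $u_{W_c}=1$, and it has $x_a=0$. The elements $a$ for which a given point lies in $P(z(a))$ therefore share a level and do not conflict. Given a hitting set of size $s$, one of the $N$ levels containing $\Gamma$ is served by at most $s/N$ points. This yields a coloring of $\Gamma$ with at most $s/N$ colors.

Suppose that the algorithm in the statement exists. Run it, within its time bound, for $k=2p^2Nj$ and each $j\le N^{p-1}$, and keep the best proper coloring obtained. The run with $j=\chi$ gives $O(N^{p-1-\zeta}\chi^p)$ colors, and the trivial coloring uses $N^{p-1}$. The smaller of these numbers is at most their geometric mean with weights $1/p$ and $1-1/p$, which is $O(N^{p-1-\zeta/p}\chi)$. But $\Gamma$ has $N^{p-1}$ vertices, and for every $\eps>0$ it is $\mathsf{NP}$-hard to approximate the chromatic number within a factor $|V(\Gamma)|^{1-\eps}$~\cite{Zu}.
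\end{proof}

\subsection{First-stage variables}

The guarantee of Theorem~\ref{thm:main}(i) does not survive an unbounded number of first-stage variables.

\begin{proposition}\label{prop:ell}
Unless $\mathsf{FPT}=\mathsf{W}[1]$, there are no computable functions $f,g$ such that the task of Theorem~\ref{thm:fa} can be performed with $g(k)$ plans in time $f(k)(L+B)^{O(1)}$, even when $\Omega$ is a segment.
\end{proposition}

\begin{proof}
Given a graph on $[N]$, let $\Omega=[0,N+1]$ and let all costs be zero. The first-stage decision is $u\in\RR^N$, and a plan is a pair $(x,y)$ of nonnegative vectors with $x+y=u$. Require that $u$ sum to at least $1$ on every closed neighborhood, and that $x_j(\omega-j)\le0\le y_j(\omega-j)$ for all $j$.

A dominating set of size $k$ cuts $\Omega$ into $k+1$ intervals. If $u$ is its indicator vector, each interval is served by one $0/1$ plan. Conversely, if $u_j>0$ then no plan is feasible both for some $\omega<j$ and for some $\omega>j$. So in a solution with $s$ plans, the support of $u$ is a dominating set of size less than $s$. Unless $\mathsf{FPT}=\mathsf{W}[1]$, no fixed-parameter algorithm approximates dominating set within any computable function of $k$~\cite{KLM}.
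\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item An algorithm with rational output cannot compete exactly with real solutions. For $\omega\in[1,2]$, let $P(\omega)$ be the set of $(\lambda,x,y)$ with $0\le\lambda\le1$, $\lambda\omega\le x$, $\omega x\le2\lambda$, $y\le(1-\lambda)\omega$ and $2(1-\lambda)\le\omega y$. The points $(1,\sqrt2,0)$ and $(0,0,\sqrt2)$ hit this family, but $x+y=\sqrt2$ on $P(\sqrt2)$. We do not know whether the dependence on $B$ can be removed when algebraic output is allowed.

\item The algorithms of Theorem~\ref{thm:main} access the family only by testing whether sets are hittable. The same size guarantees therefore hold when some coordinates must be integers, with one mixed-integer program in place of each linear program.

\item The best factor in Theorem~\ref{thm:main}(i) lies between $(p+1)/2$ and $p+1$, assuming $\mathsf P\ne\mathsf{NP}$. Its exact value is open. It is also open whether the exponent $p^2$ of $k$ in Theorem~\ref{thm:fa} can be reduced to $O(p)$.
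\end{enumerate}

\end{document}
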